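# Polynomial Growth Is Decidable for Loop Programs with Petri-Net Counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial growth is known to be decidable in two weak models of computation. One is the core language of Ben-Amram, Jones and Kristiansen, extended with resets by Ben-Amram. It has nondeterministic bounded loops, copying, addition and multiplication, but no subtraction. The other is the vector addition system, whose counters can be decremented but cannot be overwritten.

We show that the problem remains decidable when the two are combined in one language. Counters are incremented and decremented by one, and a decrement blocks at zero. They cannot be reset, tested for zero or used in expressions. The worst-case value of each variable and counter is either polynomially bounded in the largest input $N$, or at least $2^{N^\varepsilon}$ for some $\varepsilon>0$ and all large $N$. Deciding which is PSPACE-complete if the initial counter values are inputs, and EXPSPACE-complete if they are zero. As an application, polynomial space is decidable for core programs that allocate, move and free memory blocks one at a time.

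## 1 Introduction

It is undecidable whether a program runs in polynomial time, or computes polynomially bounded values. Ben-Amram [2] advocates the following response. Over-approximate the program in a weak, nondeterministic *core language*, and solve the problem exactly for that language. The task is then to find out how strong the core language can be.

The language of [5, 2] describes how values grow. They can be copied, added, multiplied and reset, and then used as loop bounds. It cannot describe a resource that is used up. For example, it cannot express that an inner loop pops only what was pushed earlier, which is the basic step of amortized analysis. For the same reason, [2, Section 7] leaves open the space analysis of programs that deallocate memory. That paper also asks whether some natural core language has an analysis problem that is decidable but harder than PSPACE.

Vector addition systems with states (VASS) describe resources well, and have their own theory of polynomial growth [7, 11, 17, 1]. However, a VASS cannot overwrite a value, so it can only approximate assignments.

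This paper solves the polynomial-bound problem for a language containing both models. When counters are inputs, the problem is PSPACE-complete, as it already is without counters. When they start empty, it is EXPSPACE-complete. This answers the complexity question, with hardness inherited from Petri nets. It also settles polynomial space for block-by-block deallocation.

The two existing analyses cannot simply be run one after the other. Variables bound the loops that fill counters, and counters limit the loops that increase variables. Exponential growth may arise from this feedback alone. Our solution is a proof system with two circular rules. They allow us to assume that some quantities are large, provided that we can use them to make themselves larger.

**Related work.** We take from [2] the use of contexts to record zeros, and the plan of proving that a bound *fails*. Later work on that language treats flowcharts [6] and computes tight polynomial bounds [3, 4], without decrements.

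VASS were applied to amortized analysis by Sinn, Zuleger and Veith [15]. Following [7], Leroux [11] proved a polynomial-or-exponential dichotomy for them. Zuleger [17] computed exact degrees, and Ajdarów and Kučera [1] treated systems that are not strongly connected. For each model alone these papers give finer information than we do, since we do not compute degrees.

Our rule (Pump) adapts Leroux's iteration schemes. The alternative between a combination of cycles and a linear potential function is also taken from this literature. Lemma 3.1 is a variant of the ambiguity criterion of Weber and Seidl [16], and of the double dependences in [5]. Section 8 uses ideas of Karp and Miller [10] and Rackoff [14].

## 2 Problem Statement

**Syntax.** The language $L_c$ has *variables* `X`, `Y`, … and a separate set of *counters* `c`, ….

```
e ::= X | X+Y | X*Y | 0
C ::= skip | X:=e | C;C | choose C or C | loop X {C}
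    | c++ | c-- | loop ∞ {C}
```

The body of `loop X` may not assign to `X`. Without the last line, this is the language $L_r$ of [2].

**Command semantics.** All data are nonnegative integers, and `choose` is nondeterministic. The command `loop X {C}` runs its body any number of times up to the value of `X`. The command `loop ∞ {C}` runs it any finite number of times. The command `c--` cannot be executed when `c` is zero. Thus `loop ∞ {c--; C}` models a while-loop that consumes `c`, and a Petri net is a single unbounded loop around a choice of transitions.

An *execution* is any finite computation from the start of the program. It need not reach the end. The initial values of variables are always inputs. For counters we consider two conventions: *input counters*, whose initial values are inputs too, and *empty counters*, which start at zero.

**Goals of the analysis.** Fix a program location and a variable or counter $z$. Let $f(N)\in\mathbb N\cup\{\infty\}$ be the supremum of $z$ at that location, over all executions with inputs at most $N$. The *polynomial-bound problem* asks whether there is a $k$ such that $f(N)\le N^k$ for all $N\ge2$.

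**THEOREM 2.1.** *For $L_c$, under either convention, $f$ is polynomially bounded or there is an $\varepsilon>0$ with $f(N)\ge 2^{N^\varepsilon}$ for all large $N$. The polynomial-bound problem is PSPACE-complete for input counters and EXPSPACE-complete for empty counters.*

Polynomial running time is decided by adding a counter that counts steps.

For space, regard each counter as an initially empty pool of memory blocks. Let `new(c,X)` put a block of `X`+1 cells into `c`. Let `free(c)` release one block of `c`, and let `move(c,c')` transfer one. The last two commands require `c` to be nonempty, and may select the block by any policy.

**COROLLARY 2.2.** *For such programs, polynomial boundedness of the peak number of allocated cells is decidable in exponential space.*

*Proof.* Replace the three commands by `c++`, by `c--`, and by `c--; c'++`. The peak is polynomially bounded if and only if every counter is polynomially bounded at every location, and `X` is polynomially bounded at every `new(c,X)`. ∎

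The corollary makes no assumption about running time.

**An example.** Consider this program with input counters.

```
loop W {
   Y := X;  X := Z;
   loop Y { c1--; c2++; X := X+Z };
   loop X { c2--; c1++ }
}
```

If the counter commands are erased, `X` grows exponentially. With them, `c1`+`c2` never exceeds $2N$, so `X` is $O(N^2)$. If `c1++` is replaced by `c1++; c1++`, growth is exponential again. If, in addition, the last loop is bounded by `W`, it is once more polynomial.

Sections 3–7 treat input counters. Section 8 treats empty counters.

## 3 Background: Control Flow and Data Flow

Raising the inputs keeps an execution legal and lowers no value. We therefore assume that all inputs equal $N\ge2$. We treat $\infty$ as a variable that occurs only as a loop bound. There are $n$ variables, including this one, and $d$ counters.

**The flow graph.** In the control-flow graph, each loop has a *head*, with an entry edge, an exit edge, an *iteration edge* into the body, and an edge back from the body. The head and the body are *inside* the loop. An *instance* of the loop is a maximal part of a walk that lies inside it.

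The graph $G$ pairs each location with a *context*, the set of variables that are zero. Each edge determines the next context. We omit iteration edges whose bound is zero. The initial vertex $q_0$ has the empty context. A walk $\pi$ has an *effect* $\delta(\pi)\in\mathbb Z^d$ on the counters.

Any walk from $q_0$ determines values for the variables, and every nonzero variable has value at least $N$. The walk is an execution exactly when no counter becomes negative and no loop instance exceeds its bound.

A *lap* of a loop is a closed walk that stays inside the loop and takes its iteration edge. Its *bound* is the variable bounding that loop. For a set $I$ of counters, an *$I$-lap* is a lap whose effect is nonnegative on every counter outside $I$.

**Threads.** Each edge of $G$ carries *arcs* from nonzero variables before it to nonzero variables after it.

- An unassigned variable has an arc to itself.
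- A copy, or a sum with just one nonzero operand, has one arc from that operand to the result.
- A sum or product of two nonzero operands has two *strict* arcs, one from each operand. They are distinct even if the operands coincide.

A *thread* along a walk is a sequence of consecutive arcs, one on each edge. Values do not decrease along a thread, and each strict arc adds at least $N$.

A walk *doubles $X$ into $Y$* if it has two distinct threads from $X$ to $Y$, or one that passes through a product. The final value of $Y$ is then at least twice the initial value of $X$. (For two threads, consider the last edge on which they differ.)

A closed walk *holds* $X$ if it has a thread from $X$ to $X$. It *feeds* $X$ if some such thread has a strict arc.

An *occurrence* is a variable at a given time. Its *ancestors* are the occurrences that have a thread to it.

**LEMMA 3.1.** *There is a constant $a$, depending only on the graph, with the following property. Take a segment of an execution, fewer than $n$ designated threads along it, and a nonzero occurrence $X$ at its end. Suppose that the ancestors of $X$ at the start of the segment are at most $M\ge2$, and that every thread to $X$ within the segment has at most $K$ strict arcs. Then one of the following holds.*

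1. *The value of $X$ is at most $(M(K+2))^a$.*
2. *For some time $\tau$ in the segment and some ancestor $Y$ of $X$ at $\tau$, a closed walk at the vertex visited at $\tau$ doubles $Y$ into $Y$, and holds the variables that the designated threads occupy at $\tau$.*

*Proof.* Form a finite graph $H$. A vertex consists of a vertex of $G$, one distinguished variable, and one variable for each designated thread. An edge follows an edge of $G$ and moves each of these variables along an arc. Every ancestor of $X$ maps to a vertex of $H$, with itself as the distinguished variable.

Call an arc between ancestors *inner* if its ends map into the same strongly connected component of $H$. Suppose that (2) fails. Then no inner arc belongs to a product, and no two distinct threads of inner arcs have the same endpoints. In either case, a return path in $H$ would give (2).

The *rank* of an ancestor is the largest number of non-inner arcs on a thread to it within the segment. Ranks are less than $|H|$. Let $v$ be an ancestor of rank $r$. The occurrences with an inner thread to $v$ form a tree, which has at most $n$ members at each time.

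We claim that such a tree, with at most $w$ members at each time, contains fewer than $(K+2)^w$ additions of nonzero operands. Take a branch from the root to an earliest member. It contains at most $K+1$ additions. Each has at most one side tree, and a side tree has at most $w-1$ members at each time. By induction the total is at most $(K+1)(K+2)^{w-1}$, proving the claim.

Thus $v$ is a sum of at most $(K+2)^n$ terms. Each term is a value at the start of the segment, a value of lower rank, or a product of two values of lower rank. So $v\le V_r$, where $V_{-1}=M$ and $V_r=(K+2)^nV_{r-1}^2$. This gives (1). ∎

## 4 A Proof System for Superpolynomial Growth

### 4.1 Ingredients

We follow several values at once by placing pebbles on variables. A *position* $(q;\vec x)$ is a vertex of $G$ with a tuple of at most $n$ nonzero variables, not necessarily distinct. We write $\{\vec x\}$ for the set of its entries. The set $I$ below consists of the counters assumed to be plentiful.

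**Definition 4.1.** There are two kinds of *$I$-move* between positions with the same number of pebbles.

1. A *walk move* from $(q;\vec x)$ to $(q';\vec x')$ is a walk from $q$ to $q'$, possibly empty, with a thread from $x_i$ to $x_i'$ for each $i$. It *gains at $j$* if it doubles $x_j$ into $x'_j$.
2. A *lap move at $j$* from $(q;\vec x)$ is an $I$-lap at $q$ with bound $x_j$, which holds $x_i$ for all $i\ne j$ and feeds some variable $Y$. It moves pebble $j$ to $Y$, and always *gains at $j$*.

A lap move expresses that a large loop bound makes an accumulator large.

**Definition 4.2.** A *state* $(q,U)$ is a vertex with a set of nonzero variables. An *$I$-pump* at $(q,U)$ is an $I$-lap at $q$ whose bound is in $U$ and which holds every variable of $U$.

### 4.2 Inference rules for variables

There are two kinds of step between states.

**(Move)** Suppose there is an $I$-move from $(q;\vec x)$ to $(q';\vec x')$. If $\{\vec x\}\subseteq U$ and $U'\subseteq\{\vec x'\}$, we may step from $(q,U)$ to $(q',U')$.

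**(Grow)** Suppose a sequence of $I$-moves leads from $(q;\vec x)$ back to itself, and one of them gains at $j$. If $x_i\in U$ for all $i\neq j$, we may step from $(q,U)$ to $(q,\{\vec x\})$.

An *$I$-route* is a finite sequence of such steps. We write $S\Rightarrow_I S'$ if there is one from $S$ to $S'$. Using the empty walk, we may always shrink $U$.

### 4.3 Inference rules for counters

A *judgement* has the form $\vdash S,I$, where $S=(q,U)$. Informally, it says that $q$ can be reached with all of $U\cup I$ simultaneously superpolynomial.

**(Start)** $\vdash(q_0,\{\infty\}),\emptyset$.

**(Flow)** From $\vdash S,I$ and $S\Rightarrow_I S'$, infer $\vdash S',I$.

**(Pump)** Let $I'\subsetneq I$. Suppose that
$$S\Rightarrow_I S_1\Rightarrow_I\cdots\Rightarrow_I S_r\Rightarrow_I S,$$
that $\gamma_i$ is an $I$-pump at $S_i$ for each $i$, and that $\sum_i\delta(\gamma_i)$ is strictly positive on every counter of $I\setminus I'$. From $\vdash S,I'$ infer $\vdash S,I$.

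The side conditions of (Pump) use the larger set $I$. They may consume the very counters that are being proved large.

Consider the example with `c1++; c1++`, and let $I$ contain both counters. Starting at the outer head $q$, a pebble walks from `X` to `Y`. It returns to `X` by a lap move in the first inner loop, and then walks back to $q$. Hence (Grow) gives $(q,\emptyset)\Rightarrow_I(q,\{\mathtt X\})$. From there we reach pumps in the two inner loops, with effects $(-1,1)$ and $(2,-1)$. Three copies of the first and two of the second sum to $(1,1)$, so (Pump) applies with $I'=\emptyset$.

### 4.4 Correctness theorem

**THEOREM 4.3.** *Assume input counters. If $\vdash(q,U),I$ is derivable, where $q$ lies at the queried location and $z\in U\cup I$, then $f(N)\ge2^{N^\varepsilon}$ for some $\varepsilon>0$ and all large $N$. If no such judgement is derivable, $f$ is polynomially bounded.*

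The next two sections prove the two assertions.

## 5 From Derivations to Executions

Fix a derivation. Constants in this section may depend on it.

A *plan* is a walk divided into *items*. An item is either a single edge or a *block* $\gamma^m$. In a block, $\gamma$ is a lap from the derivation, and $m\le B/\sqrt N$, where $B$ is the current value of its bound.

**LEMMA 5.1.** *For large $N$, a plan from $q_0$ with at most $N^{1/4}$ items respects all loop bounds.*

*Proof.* Let $g\ge1$ bound the lengths of the laps. Consider a loop instance with bound $B\ge N$. A block of this loop contributes at most $gB/\sqrt N$ iterations. A block of an enclosing loop contributes at most $g$, since it takes that loop's iteration edge at least once in every $g$ edges. Other blocks contribute nothing, and an edge contributes at most one. The total is at most $gBN^{-1/4}\le B$. ∎

The next lemma separates the values that a route passes on from those that it produces afresh.

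**LEMMA 5.2.** *For each $I$-route from $(q,U)$ to $(q',U')$ there is a partial map $\sigma:U'\to U$ with the following property. Let $N\ge9$ and $T\ge2$, and suppose that $q$ has been reached with all of $U$ at least $T$. Then there is a continuation to $q'$ such that:*

1. *it has $O(\log T)$ items, and each block repeats an $I$-lap at most $\lceil2T/N\rceil$ times;*
2. *each $X\in U'$ ends with at least the initial value of $\sigma(X)$ if this is defined, and with at least $2T$ otherwise.*

We call this *running the route at level $T$*.

*Proof.* The property is preserved under composition, so it suffices to consider one step.

Execute a walk move by following its walk. Execute a lap move whose pebble has value $y$ by repeating the lap $m=\lceil2\min(y,T)/N\rceil$ times. Since $y\ge N$, we have $m\le3y/N\le y/\sqrt N$, so this is a block. The new value under that pebble is at least $mN\ge2\min(y,T)$. The values under the other pebbles do not decrease.

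Thus no move decreases $\min(y,2T)$, where $y$ is the value under any given pebble. A move that gains at this pebble doubles that quantity or brings it to $2T$.

For (Move), execute the move once. For (Grow), execute the closed sequence $\lceil\log_2T\rceil$ times. This raises pebble $j$ from at least $N$ to at least $2T$.

For each $X\in U'$ choose a pebble that ends on it. Leave $\sigma(X)$ undefined if this pebble makes a lap move, or is pebble $j$ of (Grow). Otherwise let $\sigma(X)$ be its starting variable. ∎

**LEMMA 5.3.** *Suppose that $\vdash(q,U),I$. For every $k\ge1$ there is an $a\ge1$ such that, for all large $L$ and all $N$ with $L^{4a}\le N\le2^L$, some plan from $q_0$ to $q$ has the following properties. It has at most $L^a$ items and keeps all counters nonnegative. At its end, all members of $U\cup I$ are at least $2^{kL}$, and all other counters are at least $L^k$.*

*Proof.* Use induction on the derivation. For (Start), take the empty plan and $a=k$.

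For the other rules put $T=2^{kL}$, and apply the hypothesis to the premise with $4k+4$ in place of $k$. Its large quantities are then at least $T^4$, and its other counters are at least $L^{k+4}$. We shall append $O(L^2)$ items, which is covered by increasing $a$. Each lowers a counter outside $I$ by at most a constant, even temporarily. So these counters stay at least $L^k$.

For (Flow), run the route at level $T$. This takes $O(LT)$ edges, so the counters in $I$ stay at least $T$.

For (Pump), let $J=I\setminus I'$. We proceed in *stages*, indexed by $m=L^3,2L^3,4L^3,\dots$, and stop once $m\ge T$. Put $T_m=m\lceil\sqrt N\rceil$. A *round* of stage $m$ runs the closed route at level $T_m$, and inserts $\gamma_i^m$ at each $S_i$. The bound of $\gamma_i$ is at least $T_m$, so this is a block. It lowers no variable of $S_i$.

Apart from the inserted blocks, a round has
$$O\big(L(1+m/\sqrt N)\big)=O(m/L)$$
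edges, because $m\ge L^3$ and $N\ge L^4$. Hence a round raises every counter of $J$ by at least $m/2$. Its total length is at most $Am$, for a constant integer $A\ge1$.

Each stage consists of $R=\max(n,2A)$ rounds. We maintain the following invariant: *at the start of stage $m$, all of $U$ is at least $T_m$, and all of $J$ is at least $Am$.* It holds initially.

The counters of $J$ stay nonnegative during the stage, and end at least $Am+Rm/2\ge2Am$.

For the variables, let $\sigma:U\to U$ be the partial map of one round. It does not depend on the level. Let $X\in U$. If $\sigma^n(X)$ is undefined, then $X$ receives a value produced during this stage, which is at least $2T_m$. Otherwise the orbit of $X$ repeats, so every iterate of $\sigma$ is defined on $X$. Then $X$ is at least some value that $U$ held before the first stage, and this is at least $T^4\ge2T_m$. The invariant follows.

When we stop, all of $U\cup J$ is at least $T$. The stages have $O(T)$ edges in total, so the counters of $I'$ stay at least $T$. There are $O(L)$ rounds, each with $O(L)$ items. ∎

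Take $k=1$ and $L=\lfloor N^{1/(4a)}\rfloor$. By Lemma 5.1 the plan is an execution for all large $N$. This proves the first assertion of Theorem 4.3.

## 6 From Executions to Derivations

Suppose that $f$ is not polynomially bounded. For each $j$, choose an execution on an input $N_j\ge2$ that ends at the queried location with $z>N_j^j$. In it, give $\infty$ an integer value exceeding both $N_j^j$ and the length of the execution.

Take the ultraproduct of these executions over a nonprincipal ultrafilter (see [9]). It is a single execution, on a possibly nonstandard input $N$. An object is *internal* if it is given by a sequence of ordinary objects. We use three familiar facts.

- First-order statements transfer in both directions. In particular, if an internal walk witnesses a move between two positions, then so does an ordinary walk.
- A nonempty bounded internal set of integers has a least and a greatest element.
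- A finite set acquires no new elements.

Call a number *moderate* if it is at most $N^k$ for some standard $k$, and *huge* otherwise. Moderate numbers are closed under sums and products. These two notions are not internal.

Let $q(t)$ be the vertex at time $t$, and let $U(t)$ be the set of variables that are huge then. Put $S(t)=(q(t),U(t))$. Let $I(t)$ be the set of counters whose maximum over $[0,t]$ is huge. The pair $S(0),I(0)$ is the judgement (Start). At the final time, $z\in U(t)\cup I(t)$. It therefore suffices to derive $\vdash S(t),I(t)$ for every $t$.

### 6.1 Finding a lap

**LEMMA 6.1.** *Take an internal set of hugely many times in $[0,t]$, coloured internally with a standard finite number of colours. It contains times $\tau<\tau'$ of the same colour such that the segment between them is a lap. This lap has zero effect outside $I(t)$, and its bound is huge at $\tau$.*

*Proof.* Refine the colouring by the vertex and by the values of the counters outside $I(t)$. There are moderately many classes, so some class has a huge number $\rho$ of members.

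Their common location lies inside $h\ge1$ nested loops. A visit to it is determined by the $h$ current iteration counts, listed from the outermost loop inwards. These tuples form a tree of depth $h$ with $\rho$ leaves, so some node has at least $\rho^{1/h}$ children. This node corresponds to one loop instance with hugely many iterations, whose bound must be huge. Choose $\tau$ and $\tau'$ below two different children. ∎

### 6.2 Tracing the variables

**LEMMA 6.2.** *Let $t'\le t$ and $I\supseteq I(t)$. Let $\vec x$ be a tuple of $k\le n$ variables that are huge at $t$. Then $[t',t]$ is covered by a standard finite number of subintervals, each carrying at most $k$ internal threads, with the following property. At each time $\tau$ of such a subinterval, the set $D$ of variables on its threads satisfies*
$$D\subseteq U(\tau)\qquad\text{and}\qquad(q(\tau),D)\Rightarrow_I(q(t),\{\vec x\}).$$
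*In particular, $S(t')\Rightarrow_I S(t)$.*

*Proof.* Use induction on $k$. For $k=0$, one interval with no threads suffices.

For $k>0$, put $t_0=t$ and $\vec x^0=\vec x$. We construct times $t_0\ge t_1\ge\cdots\ge t'$ and $k$-tuples $\vec x^i$ that are huge at $t_i$. Each position $(q(t_i);\vec x^i)$ will lead to the previous one by $I$-moves.

Given $t_i$, all entries of $\vec x^i$ are at least $N^\kappa$ for some infinite $\kappa$. Put $\theta=N^{\lfloor\sqrt\kappa\rfloor}$. This number is huge, but its standard powers are all smaller than these entries.

Let $s_i\ge t'$ be the least time at which every entry of $\vec x^i$ has an ancestor of value at least $\theta$. Choose threads from these ancestors. Their values are huge throughout, so $[s_i,t_i]$ with these threads is a subinterval of the required kind. If $s_i=t'$, we are done.

Otherwise, for some $j$, all ancestors of $x^i_j$ at time $s_i-1$ are below $\theta$. Its ancestors at $s_i$ are therefore at most $\theta^2$. Apply Lemma 3.1 to $x_j^i$ on $[s_i,t_i]$, designating the other $k-1$ threads. Take $K$ to be the largest number of strict arcs on a thread to $x_j^i$ in this segment.

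*Alternative (2) holds at some time $\tau$.* By (Grow), the other $k-1$ variables at $\tau$ suffice to add the ancestor $Y$. A walk move then leads to $(q(t_i);\vec x^i)$. The induction hypothesis for those $k-1$ variables covers $[t',\tau]$, and we are done.

*Alternative (1) holds.* Then $K$ is huge, since otherwise $x_j^i\le\theta^{3a}$. Take a thread to $x^i_j$ with $K$ strict arcs. Colour the times just before these arcs by the variables that this thread and the designated threads occupy. Lemma 6.1 gives an $I$-lap, starting at a time $\tau$, which feeds the variable on this thread and holds the others. Its bound $B$ is huge at $\tau$.

Put $t_{i+1}=\tau$. Let $\vec x^{i+1}$ consist of the designated variables at $\tau$, with $B$ in place $j$. A lap move at $j$, followed by a walk move, leads from this position to $(q(t_i);\vec x^i)$.

If the second case keeps occurring, a position repeats after a standard number of steps. We then have a closed sequence of moves that gains at some pebble. By (Grow), the other $k-1$ entries of the last tuple suffice to recover all of it. The induction hypothesis covers the remaining times. ∎

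### 6.3 Accounting for the counters

**LEMMA 6.3.** *For $t'\le t$, the judgement $\vdash S(t),I(t)$ follows from $\vdash S(t'),I(t')$.*

*Proof.* Put $I=I(t)$, and use induction on $|I\setminus I(t')|$. If this is zero, apply Lemma 6.2 and (Flow).

Otherwise, the sets $I(\tau)$ for $t'\le\tau\le t$ form a chain. Let $I'$ be its largest member other than $I$. Put $J=I\setminus I'$, and let $\Lambda$ be the set of these times with $I(\tau)=I'$.

By Lemma 6.2, $S(\tau)\Rightarrow_I S(\tau')$ whenever $t'\le\tau\le\tau'\le t$. There are finitely many states. So there is a $t_1\in\Lambda$ such that the states at all times of $\Lambda$ from $t_1$ onwards lie in one strongly connected component $\mathcal K$ of $\Rightarrow_I$. By induction, $\vdash S(t_1),I'$.

Let $\mathcal E\subseteq\mathbb Z^J$ be the set of effects on $J$ of ordinary $I$-pumps at states of $\mathcal K$. Suppose that some finite sum of members of $\mathcal E$, with repetitions allowed, is strictly positive on all of $J$. Then (Pump) gives $\vdash S(t_1),I$, and (Flow) finishes the proof.

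Suppose that there is no such sum. The convex cone generated by $\mathcal E$ then misses the open positive orthant. By separation, there is a standard real vector $w\ge0$, $w\ne0$, such that
$$w\cdot e\le0\quad\text{for all }e\in\mathcal E.\tag{$*$}$$
We shall find a pump that violates $(*)$. Choose $c\in J$ with $w_c>0$.

*First, $c$ becomes huge before the execution leaves $\mathcal K$.* Let $\tau_k$ be the first time at which $c$ exceeds $N^k$. There are a standard $k_1$ and an infinite $k_2$ such that $\tau_k\in(t_1,t]$ for $k_1\le k\le k_2$.

For standard $k\ge k_1$, the maximum of $c$ up to $\tau_k$ is moderate, so $\tau_k\in\Lambda$. Hence one state $(q,U)\in\mathcal K$ equals $S(\tau_k)$ for infinitely many standard $k$. The set
$$\{k\in[k_1,k_2]: q(\tau_k)=q\text{ and all of }U\text{ exceeds }N^k\text{ at }\tau_k\}$$
is internal and contains all those $k$. Its greatest element is therefore infinite. Let $t_2$ be the corresponding time.

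Then $c$ is huge at $t_2$, and $U\subseteq U(t_2)$. Thus $S(t_1)\Rightarrow_IS(t_2)\Rightarrow_I(q,U)$, which shows that $S(t_2)\in\mathcal K$.

*Next, we extract the pump.* Let $\Phi(\tau)$ be the $w$-weighted sum of the counters of $J$. It is moderate at $t_1$ and huge at $t_2$. Cover $[t_1,t_2]$ as in Lemma 6.2, with $\vec x$ listing $U(t_2)$. Since the cover is finite, $\Phi$ rises by a huge amount within one of its subintervals. One edge changes $\Phi$ by a bounded amount. So this subinterval contains an internal set of hugely many times along which $\Phi$ strictly increases.

Colour these times by the variables on the subinterval's threads. Lemma 6.1 gives an $I$-lap $\gamma$, starting at a time $\tau$, that increases $\Phi$. It holds the set $D$ of variables on the threads. It also holds its own bound $B$, which is huge. Hence $\gamma$ is an $I$-pump at $(q(\tau),D\cup\{B\})$. This state lies in $\mathcal K$, because
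$$S(t_1)\Rightarrow_I S(\tau)\Rightarrow_I(q(\tau),D\cup\{B\})\Rightarrow_I S(t_2).$$
By transfer, an ordinary pump at this state has positive $w$-weighted effect. This contradicts $(*)$. ∎

This completes the proof of Theorem 4.3.

## 7 Complexity

### 7.1 Inclusion in PSPACE

The rules refer to walks of unbounded length. A standard argument, as in [14], shortens them.

**LEMMA 7.1.** *Let a graph have $V$ vertices and edge labels in $\{-1,0,1\}^h$, where $h\ge1$. Let $b\in\{0,1\}^h$. If some walk between two given vertices has label sum at least $b$, then so does one of length $(2hV)^{O(h)}$.*

*Proof.* Delete simple cycles, without changing the set of visited vertices, until $O(V^2)$ edges remain. The deleted cycles have at most $(2V+1)^h$ different sums. Their multiplicities solve $h$ linear inequalities with coefficients $O(V^2)$.

By [13], if $h$ integer equations in $\nu$ unknowns, with coefficients and constants of absolute value at most $\alpha$, have a solution in $\mathbb N$, they have one with entries at most $\nu(h\alpha)^{2h+1}$. Add slack variables, take such a solution, and reinsert cycles accordingly. ∎

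Vertices, positions, states and judgements have descriptions of polynomial length. We use NPSPACE = PSPACE at each of a fixed number of levels.

The existence of a walk move is a reachability question on positions. To detect a gain, carry one extra pebble and a few flags. A lap move is a walk in a similar graph of exponential size, with lower bounds on its effect. By Lemma 7.1, it can be guessed edge by edge, keeping the effect in binary. The conditions for (Grow) and for $\Rightarrow_I$ are then reachability questions over relations in PSPACE.

In (Pump) we may assume $r\le d$. Indeed, by Carathéodory's theorem, the positive sum on $I\setminus I'$ is a nonnegative rational combination of at most $d$ of the effects. We clear denominators, using the fact that a power of a pump is a pump. Now guess the states $S_i$ and check the routes. The pumps together form one walk through $r$ product graphs, subject to at most $d^2+d$ lower bounds. Lemma 7.1 applies again.

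Finally, derivability is reachability among judgements. By Theorem 4.3, the polynomial-bound problem is in PSPACE.

### 7.2 Hardness

The problem is already PSPACE-hard for $L_r$ [2, Section 6.2]. This proves Theorem 2.1 for input counters.

## 8 Counters that Start Empty

So far, every counter had an initial supply from which short walks could draw. We must now establish that supply.

### 8.1 The extended rules

Fix thresholds $0=b_0<b_1<\dots<b_d$, to be specified below. A judgement now also carries sets of counters $E\subseteq F$, disjoint from $I$. Counters in $E$ are tracked exactly. Those in $F\setminus E$ are only known to have a certain constant supply.

The graph $G_E$ has vertices $(q,v)$ with $v\in\{0,\dots,b_{|E|}\}^E$. Its edges are those of $G$, updating $v$ and keeping it in range. We read Sections 3 and 4 in $G_E$, so a closed walk must restore $v$.

The *balance* of a sequence of moves is the total effect of its walk moves. The balance of a route is that of the moves in its (Move) steps.

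In (Start), $v=0$, and $E=F$ contains all counters. In (Grow) and (Pump), the closed sequence or closed route must now have nonnegative balance on $F$. We add two rules.

**(Fill)** Suppose that a closed $I$-route at the current state has balance nonnegative on $F$ and positive on some $c\in F\setminus E$. Remove $c$ from $F$.

**(Release)** If $c\in E$ and $v_c\ge b_{|E|}$, remove $c$ from $E$ and forget $v_c$.

After a release, other entries of $v$ may be out of range. Only (Release) applies until they are all in range.

### 8.2 Completeness

If $f$ is not polynomially bounded, form the execution of Section 6. Along it, release counters as soon as the rule allows. This divides it into at most $d+1$ stretches, each a walk in one graph $G_E$.

Suppose that $[t',t]$ lies in one stretch, and that all counters of $F$ have standard maxima over $[0,t]$. The segment is then a walk in an ordinary finite graph that refines $G_E$ by recording all of $F$ exactly. The proofs of Lemmas 6.2 and 6.3 apply in that graph. There, the balance on $F$ of any route or sequence of moves equals the change in the recorded values. In particular it is zero for closed ones. Erasing the extra information therefore gives routes and derivations in the extended system.

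Now suppose that we have derived the judgement for time $t'$, and that the counters of its set $F$ have standard maxima up to $t'$. This holds at time zero. If these maxima remain standard until the end of the stretch, we advance there, and then release or finish.

Otherwise, let $\tau_k$ be the first time at which the counters of $F$ sum to $k$. For all large standard $k$, it lies in this stretch after $t'$. Infinitely many of these times have the same $q$, $v$, $U$ and $I$. By Dickson's lemma, two of them, $\tau_k<\tau_{k'}$, have componentwise nondecreasing values on $F$. Some counter strictly increases, and it is not in $E$.

Advance to $\tau_k$. Lemma 6.2 on $[\tau_k,\tau_{k'}]$ supplies the route needed for (Fill). Continue from $\tau_k$ with the smaller $F$.

The sets $E$ and $F$ only shrink, so this process ends with a derivation of the final judgement.

### 8.3 Soundness

The *size* of a derivation is the total length of the walks and laps written in it, counted with multiplicity. Let $s$ be the size of the program.

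**LEMMA 8.1.** *There is a fixed polynomial $p$ such that any part of a derivation lying in one $G_E$, with $|E|=j$, can be replaced by one with the same first and last judgements and size at most $(b_j+2)^{p(s)}$.*

*Proof.* No judgement need repeat, and at most $d$ pumps are needed in each (Pump). Cut walk moves into single edges, carrying an extra pebble and flags where a gain is required. Treat lap moves and (Grow) steps as edges with label zero.

The objects required by the rules are laps, families of pumps, closed sequences of moves, and routes through at most $d$ prescribed intermediate states. Each is now a walk in a graph with $(b_j+2)^{\mathrm{poly}(s)}$ vertices, subject to polynomially many lower bounds. Apply Lemma 7.1 to each. The objects are nested to a fixed depth, so the bound follows. ∎

Set $b_{j+1}=(j+1)(b_j+2)^{p(s)}$, and shorten a given derivation as in the lemma. When a counter is released, its value is then at least the size of the entire remaining derivation.

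We now repeat the proof of Lemma 5.3, claiming the supply $L^k$ only for counters outside $F\cup I$. Rule (Release) adds nothing to the plan. The constructions for (Flow) and (Pump) are unchanged.

For (Fill), run the closed route $L^k$ times at level $T=2^{kL}$. This adds $O(L^{k+1})$ items and $O(L^{k+1}T)$ edges, which the supplies $L^{k+4}$ and $T^4$ cover. The effect of a run on $F$ is at least the balance of the route. So $c$ gains at least $L^k$.

It remains to check that the counters of $F$ stay nonnegative. For those in $E$, this is built into $G_E$. Let $c\in F\setminus E$. Every complete lap, every traversal in (Grow), every round of (Pump) and every repetition in (Fill) has nonnegative effect on $c$. Delete these complete repetitions from the part of the plan between its release and any later moment at which $c\in F$. What remains is no longer than the size of the remaining derivation. Hence $c$ cannot have lost more than it had on release.

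Thus both assertions of Theorem 4.3 hold for empty counters with the extended rules.

### 8.4 Complexity

The recurrence gives $b_d\le2^{2^{\mathrm{poly}(s)}}$, so vertices have descriptions of exponential length. The algorithm of Section 7 therefore runs in exponential space. The new balance conditions are checked by Lemma 7.1, using the graphs in the proof of Lemma 8.1.

For hardness, we reduce from Petri-net coverability, which is EXPSPACE-hard even with numbers written in unary [12]. Write each transition as its decrements followed by its increments, and form this program.

```
(increments that create the initial marking);
loop X { choose t1 or ... or tm };
(decrements that remove the target marking);
loop X { Y := Y+Y }
```

If the target is coverable, `Y` can exceed $2^N$ at the end, for all large $N$. Otherwise the end is unreachable. This completes the proof of Theorem 2.1.

## 9 How Much More Can Be Added?

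### Resetting a counter

The language can reset a variable and decrement a counter. It cannot do both to the same object, and this restriction is necessary.

**PROPOSITION 9.1.** *If `c:=0` is added to $L_c$, the polynomial-bound problem is undecidable under either convention.*

*Proof.* Boundedness of Petri nets with reset arcs is undecidable [8]. Given such a net, reset all counters, create the initial marking, and run its transitions in `loop ∞`. The supremum of a counter at the loop head does not depend on $N$. It is polynomially bounded exactly when it is finite. ∎

For space analysis, this means that we cannot add a command that empties a pool. A region that is only ever released as a whole can still be modelled, by a variable that accumulates its size and is then reset.

### Other challenges

Our proof of polynomial boundedness gives no degree. Exact degrees are computable in each of the two models separately [3, 17, 1]. We do not know whether they are computable for $L_c$, or whether its linear-bound problem is decidable.

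## 10 Conclusion

Loop programs and Petri nets can be joined in one core language, with influence in both directions, while polynomial growth stays decidable. Decrements leave the complexity at PSPACE when counters are inputs, and raise it to EXPSPACE when counters start empty. In both cases, superpolynomial growth always has a finite proof, built from cycles that enlarge the resources they use.
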